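\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}
\title{The $\lambda$-power of the Benjamini--Hochberg Procedure under Gaussian Correlation: All Limit Laws and the Least Favourable Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\lambda$-power of the Benjamini--Hochberg (BH) procedure is the probability that it detects at least a fraction $\lambda$ of the true effects. We study it for tests with correlated Gaussian noise, including $z$- and $t$-tests. The only condition on the $m\times m$ correlation matrix $\Sigma$ is that the effective number of tests, $N=m^2/\tr\Sigma^2$, is large. We determine all limit laws of the true positive, false discovery and positive call fractions. Each is the law of a sum of a Gaussian term, a quadratic form produced by diffuse factors, and an integral over correlated modules, and every such sum occurs. A number of principal components that depends only on the desired accuracy and on the marginal testing problem suffices to approximate the $\lambda$-power for all $\Sigma$. We then find the worst case over $\Sigma$, with exact exponents. For $t$-tests and $\lambda$ below the average power, the largest possible probability of missing the target is $\exp\{-(\mathcal I+o(1))\sqrt N\}$, with an explicit variational formula for $\mathcal I$. For $N$ independent tests it is exponentially small in $N$.
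\end{abstract}

\noindent{\it Keywords:} multiple testing; false discovery rate; $\lambda$-power; effective number of tests; non-central limit theorem; large deviations

\section{Introduction}
An ``omics'' study is usually sized so that the procedure of \cite{BH} finds a stated proportion of the real effects on average. Since the study is run only once, the investigator needs the probability of reaching that proportion. \cite{Izm} called this probability the $\lambda$-power and approximated it by a central limit theorem (CLT) for independent tests. Genes and markers are not independent. On the evidence of a simulation, that paper suggested that correlation acts on the distribution of the true positive fraction by reducing the effective number of tests.

Here we describe every way in which Gaussian correlation can act on that distribution while the effective number of tests is large, and we find the most harm it can do. A change of variance is only one of three possible effects. The other two are not normal, and they determine the worst case.

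\section{Definitions and Notation}
\subsection{A correlated mixture model}
Let $\Sigma=(\rho_{ij})$ be an $m\times m$ correlation matrix, possibly singular. Let $Z$ be an $m\times d$ matrix with independent $N(0,\Sigma)$ columns and rows $Z_i\in\R^d$. Let $\eta_1,\dots,\eta_m$ be i.i.d.\ marks, independent of $Z$. The mark $\eta_i$ determines the indicator $\xi_i$ that hypothesis $i$ is non-null, and $\P\{\xi_i=1\}=r\in(0,1)$. The p-values are $P_i=p(Z_i,\eta_i)$ for a fixed measurable function $p$.

The main examples are the $z$-test, with $d=1$ and statistic $Z_i+\theta_i$, and the $t$-test, with statistic
\[
\frac{Z_{i1}+\theta_i}{\{(Z_{i2}^2+\dots+Z_{id}^2)/(d-1)\}^{1/2}}.
\]
The non-centrality $\theta_i$ is part of the mark and vanishes when $\xi_i=0$. A comparison of two groups of $n$ subjects, whose Gaussian measurements have correlation matrix $\Sigma$, has this form with $d=2n-1$.

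Null p-values are uniform. We assume that $\Pi(t)=\P\{P_i\le t\mid\xi_i=1\}$ is continuous and concave, with $\Pi(0)=0$. Put $G_0(t)=(1-r)t$, $G_1=r\Pi$ and $G=G_0+G_1$.

\subsection{Numbers of calls and their limits}
Let $J_m$ be the number of rejections made by the BH procedure at level $f\in(0,1)$. Of these, $S_m$ are true positives and $T_m$ are false positives. Let $M_m=\sum_i\xi_i$ and $0/0=0$. The positive call fraction (PCF), true positive fraction (TPF) and false discovery fraction (FDF) are $J_m/m$, $S_m/M_m$ and $T_m/J_m$. The $\lambda$-power is
\[
\pi_{S/M}(\lambda)=\P\{S_m/M_m\ge\lambda\}.
\]
We assume $fG'(0+)>1$, which puts $f$ above the critical level of \cite{Chi}. Then $fG(t)=t$ has one positive root $t_*=\gamma f$. We assume that $\Pi$ is differentiable at $t_*$ and that the limiting average power $\pi=\Pi(t_*)$ is less than $1$. By concavity, $\kappa=1-fG'(t_*)>0$. Under independence the PCF, TPF and FDF tend to $\gamma$, $\pi$ and $f_0=(1-r)f$.

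The dimension $d$, the test, the law of the marks and $f$ are fixed throughout. Only $m$ and $\Sigma$ vary.

\subsection{The correlation matrix}
Let $\ell_1\ge\ell_2\ge\dots$ be the eigenvalues of $\Sigma$, continued by zeros, and let $e_k$ be orthonormal eigenvectors. Put
\[
F^2=\tr\Sigma^2,\qquad H=\sum_{i,j}\rho_{ij},\qquad N=m^2/F^2 .
\]
We call $N$ the \emph{effective number of tests}. Note that $\sqrt m\le F\le m$, $H\le mF$ and $\ell_k\le F/\sqrt k$. The condition $N\to\infty$ is necessary and sufficient for the law of large numbers for the empirical distribution of the noise \citep[Section~2]{DR16}.

Let $\mathbb H$ be the space of square-summable sequences and $B$ its closed unit ball. Let $\zeta_1,\zeta_2,\dots$ be independent $N(0,I_d)$ vectors. We write $\zeta$ for a further independent copy and $\zeta_0$ for an independent $N(0,1)$ variable. For $v\in B$ put
\[
a(v)=\sum_kv_k\zeta_k,\qquad v^K=(v_1,\dots,v_K,0,0,\dots).
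\]
The \emph{loadings} of test $i$ form the unit vector $v_i=(\sqrt{\ell_k}\,e_{ki})_{k\ge1}$. We take $Z_i=a(v_i)$, so that the $\zeta_k$ are the principal components of the noise.

\subsection{Scales and influence functions}
Call the FDF \emph{symmetric} if $\P\{P_i\le t,\xi_i=0\mid Z_i=z\}$ is even in $z$ for all $t$. This holds for two-sided $z$- and $t$-tests. Call the PCF and TPF symmetric if the same also holds with $\xi_i=1$. For these tests that is the case when $\theta_i$ has a symmetric law.

Fix one of the three fractions. Put $\chi=0$ if it is symmetric and $\chi=1$ otherwise, and define
\[
s=(F^2+\chi H)^{1/2},\qquad X_m=\frac ms\,(\text{the fraction}-\text{its limit under independence}).
\]
In the symmetric case $m/s=\sqrt N$. With $I=I(p(z,\eta)\le t_*)$, let $\psi(z,\eta)$ be the corresponding one of
\[
\psi_{\rm PCF}=\frac{I-\gamma}{\kappa},\qquad
\psi_{\rm TPF}=\frac{\xi(I-\pi)}r+f\,\Pi'(t_*)\,\psi_{\rm PCF},\qquad
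\psi_{\rm FDF}=\frac{(1-\xi)I-(1-r)t_*}{\gamma}.
\]
Each is bounded and has mean zero and positive variance. Put $g(z)=\E\psi(z,\eta_1)$ and
\begin{gather}
b=\E[\zeta g(\zeta)],\qquad \Omega=\tfrac12\E[(\zeta\zeta^T-I_d)g(\zeta)],\nonumber\\
h(u,a)=\E g(a+\sqrt{1-u}\,\zeta)-b\cdot a,\qquad 0\le u\le1,\ a\in\R^d.\label{eq:h}
\end{gather}
Thus $h$ is the non-linear part of the response of one test to a shift $a$ of its noise. If $\chi=0$, then $g$ is even and $b=0$.

\section{The distribution of $S_m$ under dependence}
\subsection{Normal approximations}
For independent tests, CLTs for these fractions and their relatives were given by \cite{GW}, \cite{Neu} and \cite{Izm}. \cite{DR16} treated one-sided Gaussian tests under conditions that make the off-diagonal terms beyond the first Hermite order negligible. \cite{KO} proved a CLT conditional on a fixed number of factors, with mixing residuals. The limits in these papers are normal.

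\subsection{Factor approximations}
The importance of the mean squared correlation was shown by \cite{Efr} and \cite{SL}. \cite{FHG} approximated the FDF by its conditional mean given the principal factors; see also \cite{AS}. That approximation has error $o(1)$, so it need not resolve the fluctuations when $N\to\infty$. Theorem~\ref{thm:pc} refines their idea to the scale of the fluctuations. \cite{Sun} expanded the mean and standard deviation of the FDF in a factor model of fixed rank, letting first $m\to\infty$ and then the loadings tend to zero. That regime corresponds to the quadratic term of Theorem~\ref{thm:all}.

\subsection{Non-normal limits and worst cases}
For stationary Gaussian sequences, the normal and non-normal limits of non-linear sums are classical \citep{BM,DM,Taq}. Limits of general quadratic forms, and of polynomials of bounded degree, have also been classified \citep{NP,BDMM,HMP}. Our separation of a few influential coordinates from a Gaussian remainder follows the pattern of those works. Here all Hermite orders contribute together, and the task is to identify which combinations occur.

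\cite{Dob} and \cite{Lei} showed that Gaussian correlation can inflate the false discovery \emph{rate} and studied by how much. We know of no corresponding result for the $\lambda$-power.

Section~4 states the results. Section~5 gives examples and Section~6 discusses scope. The proofs are in the appendix.

\section{Theoretical Results}
\subsection{Approximating the $\lambda$-power}
Let $\Psi=\sum_i\psi(Z_i,\eta_i)$. For $K\ge0$ put
\[
\mu_K=\E[\Psi\mid\zeta_1,\dots,\zeta_K]=\sum_i\big\{b\cdot a(v_i^K)+h(|v_i^K|^2,a(v_i^K))\big\}
\]
and $\sigma_K^2=\var(\Psi-\mu_K)$. Write $g=\sum_{q\ge1}g_q$ for the Hermite expansion of $g$ by degree, and $\|\cdot\|_2$ for the $L^2$ norm. Then
\[
\sigma_K^2=m\,\E\,\var(\psi\mid Z_1)+\sum_{q\ge1}\|g_q\|_2^2\sum_{i,j}\big(\rho_{ij}^q-\langle v_i^K,v_j^K\rangle^q\big).
\]

\begin{theorem}\label{thm:pc}
Consider any sequence of correlation matrices with $N\to\infty$. Then $X_m-\Psi/s\to0$ in probability. If $K=K_m$ satisfies $\ell_{K+1}/F\to0$, and in particular if $K_m\to\infty$, then the L\'evy distance between the laws of $X_m$ and $(\mu_K+\sigma_K\zeta_0)/s$ tends to zero.
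\end{theorem}

Because the sequence is arbitrary, the approximation is uniform. For the TPF this reads as follows.

\begin{corollary}\label{cor:pc}
Let $\pi_K(\lambda)=\P\{\pi+(\mu_K+\sigma_K\zeta_0)/m\ge\lambda\}$. For each $\epsilon>0$ there are $K_0$ and $N_0$ such that
\[
\pi_K(\lambda+\epsilon s/m)-\epsilon\le\pi_{S/M}(\lambda)\le\pi_K(\lambda-\epsilon s/m)+\epsilon
\]
for all $\lambda$, all $K\ge K_0$, all $m$, and every $\Sigma$ with $N\ge N_0$.
\end{corollary}

\subsection{All limit laws}
We write $\|\cdot\|_F$ for the Frobenius, or Hilbert--Schmidt, norm.

\begin{definition}\label{def:Y}
A \emph{triplet} $(\beta,A,\nu)$ consists of a vector $\beta\in\mathbb H$, a positive semidefinite operator $A$ on $\mathbb H$ with $\|A\|_F<\infty$, and a Borel measure $\nu$ on $B\setminus\{0\}$, possibly infinite, whose matrix $A_\nu=(\int v_kv_l\,d\nu)_{k,l}$ exists and has $\|A_\nu\|_F<\infty$. To it we associate
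\begin{equation}\label{eq:Y}
Y=\sum_k\beta_k\,b\cdot\zeta_k+\sum_{k,l}A_{kl}\big(\zeta_k^T\Omega\zeta_l-\delta_{kl}\,\tr\Omega\big)+\int h(|v|^2,a(v))\,\nu(dv).
\end{equation}
Precisely, $Y$ is the $L^2$ limit of the variables $Y_K$ obtained by stopping the sums at $K$ and replacing $v$ by $v^K$ in the integrand.
\end{definition}

The existence of this limit is proved with the next theorem.

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(a)] Every sequence of correlation matrices with $N\to\infty$ has a subsequence along which $X_m$ converges in law to $Y+\sigma\zeta_0$, for some triplet and some $\sigma\ge0$. The triplet can be chosen so that $\nu$ is the vague limit of $s^{-1}\sum_i\delta_{v_i}$ on $B\setminus\{0\}$ with the weak topology, and
\[
A+A_\nu=\mathrm{diag}(\alpha_1,\alpha_2,\dots),\qquad \alpha_k=\lim\ell_k/s .
\]
\item[(b)] Conversely, take any triplet and any $\sigma\ge0$ for which
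\[
c_0^2=\|A+A_\nu\|_F^2+\chi|\beta|^2+(1+\chi)\sigma^2/\var\,\psi
\]
is positive. There is a sequence of correlation matrices with $N\to\infty$ along which $c_0X_m$ converges in law to $Y+\sigma\zeta_0$.
\end{enumerate}
\end{theorem}

The measure $\nu$ plays the part of the L\'evy measure in the L\'evy--Khintchine formula. It records \emph{modules}: groups of order $s$ tests whose loadings do not vanish. The operator $A$ records \emph{diffuse factors}, which act on many more tests with vanishing loadings. The eigenvalues of $\Sigma$ reveal only the sum $A+A_\nu$.

\begin{remark}
Suppose that $\Omega\neq0$, and that $b\ne0$ if $\chi=1$. By (\ref{eq:var}) below, $\var(\Psi/s)$ is bounded away from zero. By (\ref{eq:unif}) below, $(\Psi/s)^2$ is uniformly integrable. All limits in (a) are then non-degenerate. By the convergence of types theorem, no other centring or scaling produces a new type of limit law.
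\end{remark}

\subsection{The least favourable correlation}
At the design stage, $\Sigma$ is seldom known beyond a summary such as $N$. We first find the worst case on the scale of the fluctuations. Put
\[
\mathcal E_\pm(x)=\lim_{N_0\to\infty}\ \sup_{m,\Sigma:\,N\ge N_0}\P\{\pm X_m\ge x\},\qquad
c_\pm=\sup_{a\ne0}\frac{\pm h(0,a)}{|a|^2}\in[0,\infty).
\]

\begin{theorem}\label{thm:env}
With $1/0=\infty$, we have $\displaystyle\lim_{x\to\infty}x^{-1}\log\mathcal E_\pm(x)=-\frac1{2c_\pm}$.
\end{theorem}

Consider a symmetric TPF with $c_->0$. To guarantee a $\lambda$-power of $1-\delta$ for every $\Sigma$, the necessary and sufficient margin is
\[
\pi-\lambda=(2c_-+o(1))\,\frac{\log(1/\delta)}{\sqrt N},
\]
where first $N\to\infty$ and then $\delta\to0$. A normal approximation would put $\sqrt{\log(1/\delta)}$ in the numerator. The exponent in the theorem is approached by a single weakly correlated module, accompanied when $\chi=1$ by small loadings that cancel the linear term.

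Next we fix $\lambda\in(0,\pi)$. For a probability measure $Q$ on $\R^d$, let $G_Q$ and $\Pi_Q$ be defined like $G$ and $\Pi$, with $Z_i$ replaced by $Z_i+a$ for an independent shift $a\sim Q$. If $Q$ has finite second moments, put
\[
\mathcal C(Q)=\frac12\Big\{\tr\Big[\Big(\int aa^T\,Q(da)\Big)^{2/3}\Big]\Big\}^{3/2}.
\]
For $d=1$ this is $\frac12\int a^2\,dQ$. Let $\mathcal I(\lambda)$ be the infimum of $\mathcal C(Q)$ over those $Q$ for which some $t\in(0,1]$ satisfies
\begin{equation}\label{eq:fail}
\Pi_Q(t)\le\lambda\qquad\text{and}\qquad fG_Q(u)\le u\ \text{ for all }u\in[t,1].
\end{equation}
Let $\mathcal I^\circ(\lambda)$ be the same infimum with both inequalities strict. An empty infimum is $\infty$.

\begin{theorem}\label{thm:ld}
Let $0<\lambda<\pi$. Then $\mathcal I(\lambda)>0$, and all limit points as $N_0\to\infty$ of
\[
-\frac1{\sqrt{N_0}}\log\sup_{m,\Sigma:\,N\ge N_0}\big\{1-\pi_{S/M}(\lambda)\big\}
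\]
lie in $[\mathcal I(\lambda),\mathcal I^\circ(\lambda)]$. For two-sided $t$-tests, $\mathcal I(\lambda)=\mathcal I^\circ(\lambda)<\infty$ for every such $\lambda$. For any test, $\mathcal I=\mathcal I^\circ$ for Lebesgue almost every $(\lambda,f)$.
\end{theorem}

No symmetry is assumed here. The exponent $\mathcal I^\circ$ is approached by models with at most $d$ factors, hence by one-factor models for $z$-tests.

\subsection{When the limit is normal}
A non-linear function of normal variables can itself be normal. For the FDF of the usual tests this cannot happen in (\ref{eq:Y}).

\begin{theorem}\label{thm:normal}
Consider the FDF of two-sided $z$-tests, or of two-sided $t$-tests with at least two degrees of freedom and $t_*\le0.08$. Suppose that $N\to\infty$ and that $X_m$ converges in law. The limit is normal if and only if $\ell_1/F\to0$.
\end{theorem}

\section{Examples}
\subsection{Many blocks}
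Suppose there are $m/k\to\infty$ independent blocks of size $k$, with correlation $\rho\ge0$ inside each. This is the structure simulated by \cite{Izm}. Then $F^2=m\{1+(k-1)\rho^2\}$, $H=m\{1+(k-1)\rho\}$ and $\ell_1/F\to0$. Theorem~\ref{thm:pc} applies with $K=0$, so correlation changes only the variance.

\subsection{A diffuse factor}
Suppose all correlations equal $\rho\to0$, with $\rho\sqrt m\to\infty$. For the FDF of two-sided $z$-tests we get $\nu=0$, $\sigma=0$ and $A=\mathrm{diag}(1,0,\dots)$. If $z_*$ is the critical value at level $t_*$ and $\phi$ is the normal density, then
\[
\rho^{-1}(T_m/J_m-f_0)\longrightarrow(1-r)\gamma^{-1}z_*\phi(z_*)(\zeta_1^2-1)\quad\text{in law}.
\]
This is far from the worst case. Take $t_*=10^{-3}$ and omit the factor $(1-r)/\gamma$. Then $\Omega=z_*\phi(z_*)\approx0.0058$, while $h(0,a)/a^2\approx0.048$ at $a=3.7$. So $c_+$ is more than eight times the value suggested by the second Hermite coefficient.

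\subsection{One module}
Suppose $w\sqrt m$ tests have common correlation $\rho\in(0,1]$ and all others are independent. As in the proof of Theorem~\ref{thm:all}(b), $\sqrt m(S_m/M_m-\pi)$ converges in law to
\[
w\,\E[g(\sqrt\rho\,\zeta_1+\sqrt{1-\rho}\,\zeta)\mid\zeta_1]+(\var\,\psi)^{1/2}\zeta_0 .
\]
The second term is the limit under independence. On an array of $54{,}675$ probes, $\sqrt m$ is about $234$, the size of a single pathway.

\section{Discussion}
For symmetric fractions the effective number of tests gives the right scale, $N^{-1/2}$. It does not determine the $\lambda$-power. Matrices with the same $N$ can produce any of the shapes in Theorem~\ref{thm:all}, and in the worst case the logarithm of the failure probability has order $\sqrt N$. When $\Sigma$ is available from a reference panel, Corollary~\ref{cor:pc} reduces the power calculation to a Gaussian integral of bounded dimension. When only a summary is available, Theorems~\ref{thm:env} and~\ref{thm:ld} give the price of that ignorance.

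The results are asymptotic, and we give no numerical values for $K_0$ or $N_0$. The proportion $r$ is fixed and the effects are placed independently of the correlation, so vanishingly sparse signals and signals aligned with modules are not covered. We do not claim that a limit law determines its triplet.

\section{Appendix: Proofs}
The letter $C$ denotes constants that do not depend on $m$, $\Sigma$ or the number of principal components. We begin with facts valid for any bounded centred $\psi$, with $g,b,\Omega,h$ defined as in (\ref{eq:h}). Mehler's formula gives
\begin{align}
\var\sum_i\psi(Z_i,\eta_i)&=m\,\E\,\var(\psi\mid Z_1)+\sum_{q\ge1}\|g_q\|_2^2\sum_{i,j}\rho_{ij}^q\le F^2\var\,\psi+|b|^2H,\label{eq:var}\\
\E\big[h(|v|^2,a(v))\,h(|v'|^2,a(v'))\big]&=\sum_{q\ge2}\|g_q\|_2^2\langle v,v'\rangle^q\le\|g\|_2^2\langle v,v'\rangle^2.\label{eq:hh}
\end{align}
The function $h+b\cdot a$ is bounded. For $u\le1/2$ it has bounded derivatives of every order, and $\partial_uh=-\frac12\Delta_ah$. Also $h(0,0)=0$, $\nabla h(0,0)=0$ and $\nabla^2h(0,0)=2\Omega$, where gradients are in $a$. Hence
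\begin{gather}
|h(u,a)-h(0,a)|\le Cu,\qquad |h(u,a)|\le C(u+|a|^2),\label{eq:hb}\\
|\nabla h(u,a)|\le C\{u+\min(|a|,1)\}\qquad(u\le1/2),\label{eq:hg}\\
h(u,a)=a^T\Omega a-u\,\tr\Omega+o(u+|a|^2)\qquad\text{as }(u,a)\to0.\label{eq:ht}
\end{gather}
By \emph{smoothing} $g$ we mean replacing it by $\E g(\sqrt{1-\epsilon}\,z+\sqrt\epsilon\,\zeta)$. This function is centred, has bounded derivatives, is even when $g$ is, and tends to $g$ in $L^2$ as $\epsilon\to0$.

\begin{proof}[Proof of Theorem \ref{thm:pc}]
\emph{Linearization.} For $j=0,1$ let $G_{m,j}(t)=m^{-1}\sum_iI(\xi_i=j,P_i\le t)$ and $W_j=m(G_{m,j}-G_j)$, and let $G_m=G_{m,0}+G_{m,1}$. Put $s_j=F$ if $\P\{P_i\le t,\xi_i=j\mid Z_i=z\}$ is even in $z$ for all $t$, and $s_j=(F^2+H)^{1/2}$ otherwise. By (\ref{eq:var}),
\[
\E\{W_j(t)-W_j(t')\}^2\le s_j^2|G(t)-G(t')| .
\]
We use the Rademacher--Menshov inequality \citep{Mor}: if $\E(V_l-V_k)^2\le u_{k+1}+\dots+u_l$ for $0\le k<l\le n$, then $\E\max_l(V_l-V_0)^2\le(\log_24n)^2\sum_lu_l$.

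Put $\epsilon=F/m\to0$. On an interval of $G$-mass $\delta$, apply this inequality on a grid of at most $\epsilon^{-2}+1$ cells, each of $G$-mass at most $\epsilon^2$. By monotonicity, passing from the grid to the interval costs $O(m\epsilon^2)=O(\epsilon F)$. The oscillation of $W_j$ on the interval therefore has $L^2$ norm at most
\begin{equation}\label{eq:osc}
Cs_j\{\sqrt\delta\log(2/\epsilon)+\epsilon\}.
\end{equation}
Since $s_j\le m\sqrt{2\epsilon}$, it follows that $D=\sup|G_m-G|=o_p(\epsilon^{1/3})$.

The BH threshold $\tau=fJ_m/m$ is the largest $t$ with $fG_m(t)\ge t$, and $fG_m(\tau)=\tau$. By concavity, $fG(t)-t\le-\kappa(t-t_*)$ for $t\ge t_*$, and $fG(t)-t\ge(t_*-t)/C$ on $[t_*/2,t_*]$. So $|\tau-t_*|\le CD$ once $D$ is small. As $G$ is Lipschitz near $t_*$, (\ref{eq:osc}) with $\delta=O(\epsilon^{1/3})$ gives $W_j(\tau)=W_j(t_*)+o_p(s_j)$. When $\tau,M_m>0$ we have the identities
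\begin{gather*}
\tau-t_*=f\{G(\tau)-G(t_*)\}+\frac fm\{W_0(\tau)+W_1(\tau)\},\qquad
\frac{T_m}{J_m}-f_0=\frac{fW_0(\tau)}{m\tau},\\
\frac{S_m}{M_m}-\pi=\frac{r\{\Pi(\tau)-\pi\}+\{W_1(\tau)-\pi W_1(1)\}/m}{M_m/m}.
\end{gather*}
The first gives $(\kappa+o_p(1))(\tau-t_*)=f\{W_0(\tau)+W_1(\tau)\}/m$. Substituting, and using $W_j(t_*)=O_p(s_j)$, we obtain $X_m=\Psi/s+o_p(1)$ for each fraction.

\emph{The marks.} Let $\Phi=\sum_ig(Z_i)$. Given $Z$, the difference $\Psi-\Phi$ is a sum of $m\le s^2$ independent bounded centred terms. By (\ref{eq:var}), its conditional variance has variance at most $CmF\le CF^3=o(s^4)$. So for each real $y$,
\begin{equation}\label{eq:marks}
\E[e^{\mathrm iy(\Psi-\Phi)/s}\mid Z]-e^{-y^2\var(\Psi-\Phi)/(2s^2)}\to0\quad\text{in }L^1.
\end{equation}

\emph{The remaining components.} Let $\mathcal F=\sigma(\zeta_1,\dots,\zeta_K)$ and $V=\Phi-\E[\Phi\mid\mathcal F]$. We claim that
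\begin{equation}\label{eq:cf}
\E[e^{\mathrm iyV/s}\mid\mathcal F]-e^{-y^2\E V^2/(2s^2)}\to0\quad\text{in }L^1 .
\end{equation}
By (\ref{eq:var}), smoothing changes $V/s$ by a uniformly small amount in $L^2$. We may therefore assume that $g$ has bounded derivatives. We use the second-order Poincar\'e method of \cite{Cha}, conditionally on $\mathcal F$.

Let $\Lambda=\sum_{k>K}\ell_ke_ke_k^T$. Obtain $Z^u$ from $Z$ by replacing each $\zeta_k$, $k>K$, by $u\zeta_k+\sqrt{1-u^2}\,\zeta_k'$, with independent copies $\zeta_k'$. Put
\[
\Theta=\int_0^1\sum_{i,j}\Lambda_{ij}\,\nabla g(Z_i)\cdot\nabla g(Z_j^u)\,du .
\]
The Gaussian covariance identity gives $\E[V\varphi(V)\mid\mathcal F]=\E[\Theta\varphi'(V)\mid\mathcal F]$ for smooth Lipschitz $\varphi$. In particular $\E\Theta=\E V^2$. The conditional characteristic function in (\ref{eq:cf}) has derivative $-ys^{-2}\E[\Theta e^{\mathrm iyV/s}\mid\mathcal F]$ in $y$. Solving this differential equation bounds the $L^1$ norm in (\ref{eq:cf}) by $y^2(\var\,\Theta)^{1/2}/(2s^2)$.

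The pair $(Z,Z^u)$ has covariance of norm at most $2\ell_1$. Let $\mathbf G$ be the matrix with rows $\nabla g(Z_i)$. The Gaussian Poincar\'e inequality and Mehler's formula give
\[
\var\,\Theta\le C\ell_1\E\|\Lambda\mathbf G\|_F^2=C\ell_1\sum_{q\ge1}q\|g_q\|_2^2\sum_{i,j}(\Lambda^2)_{ij}\,\rho_{ij}^{q-1}.
\]
The term $q=1$ is at most $|b|^2\ell_{K+1}H$. For $q\ge2$ the inner sum is at most $\|\Lambda^2\|_FF\le\ell_{K+1}F^2$. Hence $\var\,\Theta\le C\ell_1\ell_{K+1}s^2=o(s^4)$, which proves (\ref{eq:cf}).

Since $\Psi=\mu_K+V+(\Psi-\Phi)$, (\ref{eq:marks}) and (\ref{eq:cf}) show that the characteristic functions of $\Psi/s$ and $(\mu_K+\sigma_K\zeta_0)/s$ differ by $o(1)$ at each point. Both sequences are tight by (\ref{eq:var}), and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
By (\ref{eq:hb}), the integral in $Y_K$ converges absolutely, and $(Y_K)$ is a martingale. By (\ref{eq:hh}), its last two terms have $L^2$ norms at most $\|g\|_2\|A\|_F$ and $\|g\|_2\|A_\nu\|_F$. So $Y_K$ converges in $L^2$.

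(a) In the weak topology $B$ is compact and metrizable. The measure $\nu_m=s^{-1}\sum_i\delta_{v_i}$ satisfies
\begin{equation}\label{eq:mom}
\int v_kv_l\,d\nu_m=\delta_{kl}\,\ell_k/s .
\end{equation}
Thus $\nu_m\{|v_k|>\epsilon\}\le\epsilon^{-2}$. Every compact subset of $B\setminus\{0\}$ is covered by finitely many sets of this form. Pass to a subsequence along which $\nu_m\to\nu$ vaguely on $B\setminus\{0\}$ and $\ell_k/s\to\alpha_k$ for all $k$. Then $\sum\alpha_k^2\le1$. If $\chi=1$, the vector $s^{-1}\sum_iv_i$ has squared norm $H/s^2\le1$, and we let $\beta$ be a weak limit of it. If $\chi=0$, put $\beta=0$.

For finitely supported $x$, vague convergence and (\ref{eq:mom}) give $\int\langle x,v\rangle^2d\nu\le\sum\alpha_kx_k^2$. Hence both $A_\nu$ and $A=\mathrm{diag}(\alpha)-A_\nu$ lie between $0$ and $\mathrm{diag}(\alpha)$, and $(\beta,A,\nu)$ is a triplet.

We claim that, for fixed $K$,
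\begin{equation}\label{eq:muK}
\mu_K/s\to Y_K\quad\text{in probability}.
\end{equation}
The linear terms converge. By (\ref{eq:hh}), smoothing $g$ changes the other terms on both sides by uniformly small amounts in $L^2$. So we may assume that $h$ is continuous on $[0,1]\times\R^d$. Fix $\zeta_1,\dots,\zeta_K$ and put
\[
q(v)=\sum_{k,l\le K}v_kv_l(\zeta_k^T\Omega\zeta_l-\delta_{kl}\tr\Omega),\qquad
\varphi(v)=h(|v^K|^2,a(v^K))-q(v).
\]
The function $\varphi$ is continuous on $B$, and is $o(|v^K|^2)$ as $v^K\to0$ by (\ref{eq:ht}). The sets $\{|v^K|\ge\epsilon\}$ are compact in $B\setminus\{0\}$, and $|v^K|^2$ has integral at most $K$ under $\nu_m$ and $\nu$. Therefore $\int\varphi\,d\nu_m\to\int\varphi\,d\nu$. By (\ref{eq:mom}),
\[
\int q\,d\nu_m\to\int q\,d\nu+\sum_{k,l\le K}A_{kl}(\zeta_k^T\Omega\zeta_l-\delta_{kl}\tr\Omega).
\]
Adding these limits proves (\ref{eq:muK}).

If $K_m\to\infty$ slowly enough, then $\mu_{K_m}/s\to Y$ in probability. Along a further subsequence $\sigma_{K_m}/s\to\sigma$. Theorem~\ref{thm:pc} now gives (a).

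(b) First suppose that $\nu=\sum_jw_j\delta_{x_j}$ is a finite sum with $x_j\in\R^K$, that $A=0$, and that $\beta=\int v\,d\nu$. For each $j$ take $\lfloor nw_j\rfloor$ tests with noise $a(x_j)+\sqrt{1-|x_j|^2}\,\zeta_i'$, where the $\zeta_i'$ are new independent $N(0,I_d)$ vectors. Add $\lceil\sigma^2n^2/\var\,\psi+n^{3/2}\rceil$ tests with independent noise. As $n\to\infty$,
\[
F^2/n^2\to\|A_\nu\|_F^2+\sigma^2/\var\,\psi,\qquad H/n^2\to|\beta|^2+\sigma^2/\var\,\psi .
\]
Hence $s/n\to c_0$, and $N\to\infty$ because $m\ge n^{3/2}$. Apply the law of large numbers to the first group of tests, conditionally on $\zeta_1,\dots,\zeta_K$, and the CLT to the second. This gives $\Psi/n\to Y+\sigma\zeta_0$ in law, and Theorem~\ref{thm:pc} proves (b) for these special triplets.

By a diagonal argument, it suffices to approximate any triplet by special ones so that $Y$ converges in law and $c_0$ converges. We do this in four steps.
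\begin{enumerate}
\item Project $\beta$, $A$ and $\nu$ onto the first $K$ coordinates, discarding any mass at $0$. This replaces $Y$ by $Y_K$.
\item Remove the part of $\nu$ on $\{|v|\le\epsilon\}$. By (\ref{eq:hb}) the error vanishes as $\epsilon\to0$. The remaining measure is finite. By (\ref{eq:hh}), the map $v\mapsto h(|v|^2,a(v))$ is continuous from the unit ball of $\R^K$ into $L^2$. So $\nu$ can be approximated by finitely supported measures.
\item Write $A=\sum_jy_jy_j^T$. Replace $A$ by $0$ and add $\frac12\epsilon^{-2}\sum_j(\delta_{\epsilon y_j}+\delta_{-\epsilon y_j})$ to $\nu$. This preserves $A+A_\nu$, and by (\ref{eq:ht}) it recovers the quadratic term as $\epsilon\to0$.
\item If $y=\beta-\int v\,d\nu$ is not zero, add $\epsilon^{-1}\delta_{\epsilon y}$ to $\nu$. Then $\beta=\int v\,d\nu$. The changes in $A_\nu$ and, by (\ref{eq:hb}), in $Y$ are $O(\epsilon)$.\qedhere
\end{enumerate}
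\end{proof}

The remaining theorems need exponential control of the components that are not conditioned on. We use an inequality of the type of \cite{HW}. Its proof combines a martingale embedding with projection-valued integrand, as in \cite{EMZ}, with the logarithmic transform found in heat-flow proofs of Brascamp--Lieb inequalities \citep{CLL}.

\begin{lemma}\label{lem:hw}
Let $\Lambda$ be positive semidefinite, with diagonal entries at most $1$ and largest eigenvalue $L$. Let $U$ have $d$ independent $N(0,\Lambda)$ columns and rows $U_i$. For measurable $g_i:\R^d\to[0,1]$ put $k_i(u,a)=\E g_i(a+\sqrt{1-u}\,\zeta)$, $b_i=\nabla k_i(0,0)$ and
\[
R=\sum_i\{k_i(\Lambda_{ii},U_i)-k_i(0,0)-b_i\cdot U_i\}.
\]
Then $\P\{|R|>C(\|\Lambda\|_F\sqrt x+Lx)\}\le3e^{-x}$ for $x\ge1$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Discard indices with $\Lambda_{ii}=0$. For $0\le t\le L$ let $\mathsf P_t$ be the projection onto the eigenspaces of $\Lambda$ with eigenvalue greater than $L-t$. Let $U(t)=\int_0^t\mathsf P_{t'}\,d\mathbf B_{t'}$, where $\mathbf B$ is standard Brownian motion in $\R^{m\times d}$. The columns of $U(t)$ have covariance $\Gamma_t=(\Lambda-(L-t)I)_+$, so we may take $U=U(L)$.

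Put $u_i(t)=(\Gamma_t)_{ii}$ and $d_i=(\Lambda^2)_{ii}\le L$. Then $u_i(t)<1$ for $t<L$, $u_i'=(\mathsf P_t)_{ii}$, and
\begin{equation}\label{eq:water}
\int_0^Lu_i\,dt=d_i/2,\qquad u_i^2=\{(\mathsf P_t\Gamma_t)_{ii}\}^2\le u_i'\,d_i ,
\end{equation}
the last by Cauchy--Schwarz. The process $k_i(t)=k_i(u_i(t),U_i(t))$ is a bounded continuous martingale. Its differential is $D_i\cdot dU_i$, where $D_i=\nabla k_i(u_i,U_i)$.

Let $|y|\le1/(8L)$, $p_i=8d_i$, and $\varphi_i(k)=p_i^{-1}\log\{1+(e^{p_iy}-1)k\}$. On $[0,1]$,
\[
\varphi_i''=-p_i(\varphi_i')^2,\qquad |\varphi_i'-y|\le Cp_iy^2,\qquad yk\le\varphi_i(k)\le yk+Cp_iy^2 .
\]
Put $\Xi(t)=\sum_i\{\varphi_i(k_i(t))-yb_i\cdot U_i(t)\}$. By It\^o's formula and $\|\mathsf P_t\|\le1$, the process $\exp\{\Xi(t)-\frac12\int_0^t\sum_i\omega_i\}$ is a non-negative local supermartingale on $[0,L)$, where
\[
\omega_i=|\varphi_i'D_i-yb_i|^2-p_iu_i'\,|\varphi_i'D_i|^2 .
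\]
If $u_i>1/2$, then $p_iu_i'\ge2$ by (\ref{eq:water}), so $\omega_i\le2y^2|b_i|^2\le Cy^2u_i$. If $u_i\le1/2$, then $|D_i-b_i|\le C(u_i+|U_i|)$. As $p_i^2y^2\le d_i/L$, this gives $\omega_i\le Cy^2(u_i+|U_i|^2+d_i/L)$.

Let $\mathcal Q=\int_0^L\|U(t)\|_F^2\,dt$. By (\ref{eq:water}), $\sum_id_i=\|\Lambda\|_F^2$ and Fatou's lemma,
\[
\E\exp\{yR-Cy^2(\|\Lambda\|_F^2+\mathcal Q)\}\le1 .
\]
Now $\E\mathcal Q=d\|\Lambda\|_F^2/2$, and $\sqrt{\mathcal Q}$ is $L$-Lipschitz for the Cameron--Martin norm. By Gaussian concentration, $\mathcal Q\le C(\|\Lambda\|_F^2+L^2x)$ with probability at least $1-e^{-x}$. Apply Markov's inequality with $y=\pm\min\{\sqrt x/\|\Lambda\|_F,\,1/(8L)\}$.
\end{proof}

For $w=(w_1,\dots,w_k)\in(\R^d)^k$ put $a_i(w)=\sum_{j\le k}v_{ij}w_j$ and
\[
\mathcal M(w)=\sum_ih(0,a_i(w)),\qquad \mathcal D(w)=\sum_i\min(|a_i(w)|^2,1).
\]
Note that $\mathcal D(w)\le\sum_i|a_i(w)|^2\le F|w|^2$. Let $\mu_K^\circ=\sum_ih(|v_i^K|^2,a(v_i^K))$, so that $\mu_m^\circ=\sum_i\{g(Z_i)-b\cdot Z_i\}$.

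\begin{lemma}\label{lem:cond}
Let $g$ be bounded and centred, $k\le K$, $x\ge1$ and $w=(\zeta_1,\dots,\zeta_k)$. Conditionally on $w$, with probability at least $1-5e^{-x}$,
\[
|\mu_K^\circ-\mathcal M(w)|\le C\Big[\sum_{j\le k}\ell_j+\Big(x\sum_{k<j\le K}\ell_j^2\Big)^{1/2}+x\ell_{k+1}+\{x\ell_{k+1}\mathcal D(w)\}^{1/2}\Big].
\]
\end{lemma}

\begin{proof}
Put $u_i=|v_i^k|^2$, $a_i=a_i(w)$ and $a_i'=a(v_i^K)-a_i$. Then $\sum_iu_i=\sum_{j\le k}\ell_j$, which we call $L_k$. By (\ref{eq:hb}), replacing $\mathcal M(w)$ by $\sum_ih(u_i,a_i)$ costs at most $CL_k$.

Let $c_i=\nabla h(u_i,a_i)$ if $u_i\le1/2$, and $c_i=-b$ otherwise. Consider
\[
\sum_i\{h(|v_i^K|^2,a_i+a_i')-h(u_i,a_i)-c_i\cdot a_i'\}.
\]
There are at most $2L_k$ terms with $u_i>1/2$, and each is bounded. To the others apply Lemma~\ref{lem:hw}, with $U_i=a_i'/\sqrt{1-u_i}$ and $g_i(z)=g(a_i+\sqrt{1-u_i}\,z)$ rescaled to $[0,1]$. The relevant covariance matrix has norm at most $2\ell_{k+1}$ and squared Frobenius norm at most $4\sum_{k<j\le K}\ell_j^2$.

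Finally, $\sum_ic_i\cdot a_i'$ is conditionally normal. By (\ref{eq:hg}) its variance is at most $C\ell_{k+1}\{L_k+\mathcal D(w)\}$. The bound $(x\ell_{k+1}L_k)^{1/2}\le x\ell_{k+1}+L_k$ completes the proof.
\end{proof}

We record the case of all components, $K\ge m$. If $k\ge1$ and $|w|^2\le2x$, the bound in Lemma~\ref{lem:cond} is at most
\begin{equation}\label{eq:err}
CF\big(\sqrt k+\sqrt x+xk^{-1/4}\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:env}]
We treat the sign $+$. For the other sign, change $\psi$ to $-\psi$.

\emph{Upper bound.} Fix $c>c_+$ and $k$, and put $y=x/c$. On the event $|w|^2\le y$ we have $\mathcal M(w)\le c_+F|w|^2\le c_+sy$. Write
\[
\Psi=\mu_m^\circ+b\cdot\sum_iZ_i+(\Psi-\Phi).
\]
By the normal tail bound and Hoeffding's inequality, the last two terms are at most $Cs\sqrt y$ in absolute value, except with probability $4e^{-y}$. Apply (\ref{eq:err}) at level $y$. Except with probability $\P\{|w|^2>y\}+9e^{-y}$,
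\[
\Psi/s\le c_+y+C(\sqrt k+\sqrt y+yk^{-1/4}).
\]
Choose $k$ with $Ck^{-1/4}<c-c_+$. For large $x$ the right side is less than $x-1$. Since $|w|^2$ is chi-squared with $kd$ degrees of freedom,
\begin{equation}\label{eq:unif}
\sup_{m,\Sigma}\P\{\Psi/s\ge x-1\}\le\exp\{-x/(2c)+o(x)\}.
\end{equation}
By Theorem~\ref{thm:pc} the left side bounds $\mathcal E_+(x)$. Let $c\downarrow c_+$.

\emph{Lower bound.} We may assume $c_+>0$. Choose $a$ with $h(0,a)>0$ and fix $\epsilon>0$. For large $x$ put $\rho=h(0,a)/\{(1+\epsilon)x\}$. Take $\beta=0$, $A=0$, $\sigma=0$, and let $\nu$ put mass $1/\rho$ at $(\sqrt\rho,0,0,\dots)$. Then $c_0=1$ and $Y=\rho^{-1}h(\rho,\sqrt\rho\,\zeta_1)$. By Theorem~\ref{thm:all}(b), $\mathcal E_+(x)\ge\P\{Y>x\}$. By continuity of $h$ at $(0,a)$, for large $x$ we have $Y>x$ whenever $|\zeta_1-a/\sqrt\rho|\le1$. This event has probability
\[
\exp\Big\{-\frac{(1+\epsilon)|a|^2}{2h(0,a)}\,x+o(x)\Big\}.
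\]
Let $\epsilon\to0$ and optimize over $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ld}]
A shifted normal law is absolutely continuous, so $G_Q$ and $\Pi_Q$ are continuous and vanish at $0$. If $Q_n\to Q$ weakly, they converge pointwise, and hence uniformly by monotonicity. We have $\mathcal C(Q)\ge\frac12\int|a|^2dQ$. The cost $\mathcal C$ is lower semicontinuous, by Fatou's lemma and the monotonicity of $S\mapsto\tr S^{2/3}$. Thus $\mathcal K_y=\{Q:\mathcal C(Q)\le y\}$ is weakly compact, and the functions $G_Q,\Pi_Q$ with $Q\in\mathcal K_y$ are equicontinuous.

If $\mathcal C(Q_n)\to0$, then $G_{Q_n}\to G$ and $\Pi_{Q_n}\to\Pi$. Since $fG(u)>u$ on $(0,t_*)$ and $\Pi(t_*)>\lambda$, condition (\ref{eq:fail}) fails for large $n$. Hence $\mathcal I(\lambda)>0$.

\emph{Upper bound on the failure probability.} Fix $0<y<\mathcal I(\lambda)$. There is an $\epsilon>0$ with the following property: if $G_m$ and $G_{m,1}$ are uniformly within $\epsilon$ of $G_Q$ and $r\Pi_Q$ for some $Q\in\mathcal K_y$, then $S_m/M_m\ge\lambda$. Otherwise we could take counterexamples with $\epsilon\to0$, measures converging to some $Q\in\mathcal K_y$, and BH thresholds converging to some $t\ge0$. In the limit (\ref{eq:fail}) holds. If $t=0$, it also holds for a small positive $t$. This contradicts $y<\mathcal I(\lambda)$.

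By equicontinuity and monotonicity, it is enough to check closeness within $\epsilon/2$ on a fixed finite grid. Fix $k$, let $w=(\zeta_1,\dots,\zeta_k)$, and let $Q$ be the empirical law of the $a_i(w)$. The matrix $\mathbf a$ with these rows equals $\mathbf v\mathbf w$, where $\mathbf v=(v_{ij})_{j\le k}$ and $\mathbf w$ has rows $\zeta_j$. H\"older's inequality for Schatten norms gives
\[
2m\,\mathcal C(Q)=\|\mathbf a\|_{S_{4/3}}^2\le\|\mathbf v\|_{S_4}^2\|\mathbf w\|_{S_2}^2\le F|w|^2 .
\]
Put $x=y\sqrt N=ym/F$. On the event $|w|^2\le2x$ we have $Q\in\mathcal K_y$.

Let $\psi$ now be the centred version of $I(P\le t)$ or of $\xi I(P\le t)$, for a grid point $t$. The corresponding difference $m\{G_m(t)-G_Q(t)\}$ or $m\{G_{m,1}(t)-r\Pi_Q(t)\}$ equals
\[
\{\mu_m^\circ-\mathcal M(w)\}+b\cdot\sum_i\{Z_i-a_i(w)\}+(\Psi-\Phi).
\]
The first term is bounded by (\ref{eq:err}). The second is normal with variance at most $CmF/\sqrt k$. The third is controlled by Hoeffding's inequality. So on $|w|^2\le2x$, outside an event of probability $9e^{-x}$, the sum divided by $m$ is at most
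\[
C\big\{\sqrt{k/N}+\sqrt y\,N^{-1/4}+(y+\sqrt y)k^{-1/4}\big\}
\]
in absolute value. This is less than $\epsilon/2$ if first $k$ and then $N$ is large. Hence
\[
1-\pi_{S/M}(\lambda)\le\P\{|w|^2>2y\sqrt N\}+O(e^{-y\sqrt N})=e^{-(y+o(1))\sqrt N},
\]
uniformly in $\Sigma$. Let $y\uparrow\mathcal I(\lambda)$.

\emph{Lower bound on the failure probability.} Let $Q$ and $t$ satisfy (\ref{eq:fail}) strictly. The strict inequalities survive small uniform changes of $G_Q$ and $\Pi_Q$. At an arbitrarily small change in cost, we may therefore assume that $Q$ has finite support and rational weights. Let $x_j>0$ be the non-zero eigenvalues of $\int aa^TdQ$, with orthonormal eigenvectors $o_j$. Put $l_j=x_j^{1/3}/(\sum_kx_k^{2/3})^{1/2}$, so that $\sum_jl_j^2=1$, and let $\epsilon=(N_0+1)^{-1/2}$.

Take points $a_1,\dots,a_m$ with empirical law $Q$. For large $N_0$ define
\[
y_{ij}=\sqrt{\epsilon l_j/x_j}\;a_i\cdot o_j,\qquad Z_i=\sum_jy_{ij}\zeta_j+\Big(1-\sum_jy_{ij}^2\Big)^{1/2}\zeta_i',
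\]
with independent $N(0,I_d)$ vectors $\zeta_i'$. Since $m^{-1}\sum_iy_{ij}y_{ik}=\epsilon l_j\delta_{jk}$, we have $N\to N_0+1$ as $m\to\infty$.

Let $w_j=\sqrt{x_j/(\epsilon l_j)}\,o_j$. Then $\sum_jy_{ij}w_j=a_i$ and $\frac12\sum_j|w_j|^2=\mathcal C(Q)/\epsilon$. The event $\{\max_j|\zeta_j-w_j|\le1\}$ has probability $\exp\{-(\mathcal C(Q)+o(1))\sqrt{N_0}\}$. Given the $\zeta_j$ in this event, the $Z_i$ are independent. Their laws are within $o(1)$ of $N(a_i,I_d)$ in total variation as $N_0\to\infty$, uniformly in $i$ and $m$.

Fix a large $N_0$ and let $m\to\infty$. By the Glivenko--Cantelli theorem, applied at each support point of $Q$, we have $\tau<t$ and $G_{m,1}(t)/G_{m,1}(1)<\lambda$ with conditional probability tending to one. Then $S_m/M_m<\lambda$. This proves the bound with $\mathcal I^\circ$.

\emph{Equality of the rates.} Show the dependence on $f$ in the notation. For $\epsilon>0$,
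\[
\mathcal I(\lambda,f)\le\mathcal I^\circ(\lambda,f)\le\mathcal I(\lambda-\epsilon,f+\epsilon).
\]
On each line $\lambda+f=\text{constant}$, the function $\mathcal I$ is monotone and so has countably many jumps. This gives equality almost everywhere.

For two-sided $t$-tests, let $Q$ and $t$ satisfy (\ref{eq:fail}). We may assume $t\le f$. A large shift $a$ in a denominator coordinate makes $G_{\delta_a}(f)<t$ and $\Pi_{\delta_a}(f)<\lambda$. Then $(1-\epsilon)Q+\epsilon\delta_a$ satisfies (\ref{eq:fail}) strictly, and its cost tends to $\mathcal C(Q)$ as $\epsilon\to0$. Hence $\mathcal I=\mathcal I^\circ$. Taking $Q=\delta_a$ and $t=f$ shows that $\mathcal I<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Sufficiency is Theorem~\ref{thm:pc} with $K=0$. For necessity we show that a normal $Y$ would have a lower tail lighter than its variance allows.

Here $s=F$ and $b=0$. After dropping a positive factor, $g(z)=I(|T(z)|\ge z_*)-t_*$, where $T$ is the null statistic and $z_*$ its critical value. Let $o=(1,0,\dots,0)\in\R^d$ and
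\[
\bar h(x)=\E h(0,\sqrt x\,\zeta_0\,o)=\P\{\sqrt{1+x}\,|T(\zeta)|\ge z_*\}-t_* .
\]
This function is increasing and has positive derivative at $0$. So $\Omega\ne0$ and $\bar h(x)\ge\min(x,1)/C$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:skew}
-h(0,a)\le\tfrac{11}{12}\,\bar h(|a|^2).
\end{equation}
For $z$-tests $h(0,a)\ge0$. For $t$-tests let $n=d-1\ge2$. We use the formula $\P\{|\zeta_0|\ge y\}=\E\exp\{-y^2/(2\sin^2\vartheta)\}$ of \cite{Cra}, with $\vartheta$ uniform on $(0,\pi/2)$. With $q=z_*^2/(2n\sin^2\vartheta)$ it gives
\[
t_*=\E(1+2q)^{-n/2}\ge\E e^{-nq}=\P\{|\zeta_0|\ge z_*\}.
\]
As $\P\{|\zeta_0|\ge\sqrt3\}>0.08$, we get $z_*^2\ge3$ and $nq\ge3/2$.

Put $z=2q|a|^2/(1+2q)$. Removing the numerator shift only lowers the rejection probability. The Laplace transform of the non-central chi-squared law therefore gives
\[
-h(0,a)\le\E\big[(1+2q)^{-n/2}(1-e^{-z/2})\big].
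\]
The same formula and Bernoulli's inequality give
\[
\bar h(|a|^2)=\E\Big[(1+2q)^{-n/2}\Big\{\Big(1+\frac z{1+z/(2q)}\Big)^{n/2}-1\Big\}\Big]\ge\E\Big[(1+2q)^{-n/2}\frac z{1+2z/3}\Big].
\]
Finally $1-e^{-z/2}\le\min\{1,2z/(4+z)\}\le\frac{11}{12}\,z/(1+2z/3)$, which proves (\ref{eq:skew}).

\emph{Step 2.} Suppose that the limit is normal and $\ell_1/F\not\to0$. Take a subsequence as in the proof of Theorem~\ref{thm:all}(a), with $\alpha_1>0$. Let $K_m$ grow so slowly that also $\sum_{j\le K_m}(\ell_j/F-\alpha_j)^2\to0$. By Cram\'er's decomposition theorem, $Y$ is $N(0,\varsigma^2)$ for some $\varsigma$. Its component of Hermite degree two is $\sum_j\alpha_j(\zeta_j^T\Omega\zeta_j-\tr\Omega)\neq0$, so $\varsigma>0$.

Fix $k$ and a non-random $w\in(\R^d)^k$. Let $L_w=\exp(\sum_jw_j\cdot\zeta_j-|w|^2/2)$. By (\ref{eq:muK}) and boundedness in $L^2$,
\[
\mathcal M(w)/F=\E[L_w\mu_k/F]\to\E[L_wY]\le\inf_{y>0}\frac{\varsigma^2y^2/2+|w|^2/2}{y}=\varsigma|w| .
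\]
Here we used the entropy inequality $\E[L_wyY]\le\log\E e^{yY}+\E[L_w\log L_w]$. By (\ref{eq:hb}) and (\ref{eq:hg}), $|\mathcal M(w)|\le CF|w|^2$ and $|\nabla\mathcal M(w)|\le CF|w|$. The convergence is thus uniform on bounded sets.

Apply this to $w'=((w_j\cdot\zeta)\,o)_{j\le k}$ and average over $\zeta$. Since $\E|w'|\le|w|$, dominated convergence gives $F^{-1}\sum_i\bar h(|a_i(w)|^2)\le\varsigma|w|+o(1)$. With (\ref{eq:skew}) we conclude that, uniformly on bounded sets,
\begin{equation}\label{eq:prof}
\mathcal M(w)/F\ge-\tfrac{11}{12}\varsigma|w|-o(1),\qquad \mathcal D(w)/F\le C|w|+o(1).
\end{equation}

\emph{Step 3.} Fix $\epsilon\in(0,1)$. For large $x$ let $k$ be the number of $j$ with $\alpha_j>\epsilon/x$. Since $\sum\alpha_j^2<\infty$, dominated convergence gives, as $x\to\infty$,
\[
k=o(x^2),\qquad\sum_{j\le k}\alpha_j=o(x),\qquad\sum_{j>k}\alpha_j^2=o(1).
\]
Apply Lemma~\ref{lem:cond} at level $x^2$ with $K=K_m$, and use (\ref{eq:prof}). For all large $m$, on the event $|w|\le25x/24$ and outside a set of probability $5e^{-x^2}$,
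\[
\mu_{K_m}/F\ge-\tfrac{275}{288}\,\varsigma x-C\sqrt\epsilon\,x-o(x).
\]
For small $\epsilon$ and large $x$ the right side exceeds $-\varsigma x$. Letting $m\to\infty$ and using Gaussian concentration of $|w|$,
\[
\P\{Y<-\varsigma x\}\le\exp\big\{-\tfrac12(25x/24-\sqrt{kd})^2\big\}+5e^{-x^2}.
\]
The left side is $\exp\{-x^2/2+o(x^2)\}$ and $k=o(x^2)$. This is a contradiction.
\end{proof}

\end{document}
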